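# The Benefit of Uncertainty Coupling with Finitely Many Constraint-Wise Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A static robust solution sees a coupled uncertainty set only through one constraint-wise set, the product of its projections. A fully adaptive solution exploits the whole coupling. We ask how much of the benefit of coupling can be collected with $K$ constraint-wise sets, each with its own recourse plan. Under right hand side uncertainty, $K$ plans improve on the static objective by a factor of at most the harmonic number $H_K$, for every convex coupled set and all problem data. For packing problems with uncertain coefficients, the corresponding limit is $(\frac12+o(1))\ln^2K$. Both limits are asymptotically tight. We also define a shrinkage factor that gives the exact worst case loss of $K$ plans against full adaptivity under right hand side uncertainty. Its smallest value over convex couplings of $m$ constraints is $\Theta(\min\{1,H_K/m\})$ for all $m$ and $K$. It is asymptotic to $1-K^{-1/m}$ once $K$ exceeds every power of $\ln m$.

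## 1 Introduction

Robust models often protect each constraint against its own worst case. Bertsimas, Na, Stellato and Wang (2023) study what is gained when such a constraint-wise set $U$ is cut down to a coupled set $\overline U=U\cap C$. Static solutions gain only when the projections of the set shrink. Adaptive solutions can gain a further factor, bounded through a shrinkage factor $\rho_{\rm adapt}$ that compares $\overline U$ with the product of its projections. For $m$ uncertain right hand sides, this further gain can be as large as $m$.

The factor $\rho_{\rm adapt}$ measures how well *one* constraint-wise set imitates a coupled set. In this work, we ask how well a *union of $K$* constraint-wise sets does. The scenarios served by a fixed decision always form a constraint-wise set. The answer therefore determines how much of the benefit of coupling is available to a planner who prepares $K$ contingency plans.

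### 1.1 Pooling example

Consider $m$ stores with demands $u\in U=[0,1]^m$, coupled by $\sum_i u_i\le1$. We ship $y\ge u$ at cost $\sum_i y_i$. The static cost is $m$ with or without coupling, and the adaptive cost under coupling is $1$.

For even $m$, split the stores into two halves. One half has total demand at most $1/2$. Hence two plans suffice, each shipping $1$ per store to one half and $1/2$ per store to the other, and the cost is $3m/4$.

Further progress is slow: we show that a million plans still cost at least $m/14.4$. The same limit on the improvement holds for every convex coupling and every problem of the form in Section 2.

### 1.2 Related work

**Coupled uncertainty.** We use the model of Bertsimas et al. (2023). For right hand side uncertainty, they prove that the adaptive objective is at least $\rho_{\rm adapt}\ge1/m$ times the static one. This is the case $K=1$ of Section 3.2. Bertsimas, Goyal and Lu (2015) characterize the performance of static solutions for packing problems. Ben-Tal, El Housni and Goyal (2020) dominate an uncertainty set by the convex hull of a few points. In our setting a single point must dominate each scenario.

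**Finite adaptability.** Bertsimas and Caramanis (2010) introduced policies with $K$ plans. Kedad-Sidhoum, Medvedev and Meunier (2023) give conditions for convergence as $K\to\infty$. Rezaei, Wei and Han (2026) obtain a rate $O(K^{-\alpha/n})$ for $\alpha$-Hölder data and $n$ uncertain parameters, with instance-dependent constants. Kurtz (2024) bounds the number of plans needed for integer recourse. Under objective uncertainty, he also bounds the additive gain by $\ln K$ times a Lipschitz constant and a diameter.

The closest result is due to El Housni and Goyal (2018). They exhibit problems with uncertain coefficients on which polynomially many plans lose a factor $m^{1-\varepsilon}$ against full adaptivity. Our limits on the gain hold for every instance and every $K$, with sharp leading constants.

**Covering techniques.** Our constructions are related to covering a convex body by negative copies of itself (Rogers and Zong, 1997; Januszewski and Lassak, 2001), and we use the Rogers–Zong volume argument. We also use the maximum product point of a down-closed convex set (Csiszár et al., 1990). Our inductions adapt the analysis of greedy set cover (Chvátal, 1979). The geometrically shrinking rounds in Theorem 3.3 are in the spirit of Park and Pham (2024).

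### 1.3 Our contributions

1. Under right hand side uncertainty, we prove that $K$ plans gain at most $H_K$ over the static solution. For budget sets, we find the exact limiting trade-off between $K$ and the gain.
2. We determine the worst case loss of $K$ plans against full adaptivity, up to an absolute constant for all $m$ and $K$, and asymptotically when $\ln K/\ln\ln m\to\infty$. Guaranteeing a fixed ratio $\rho$ takes $(1-\rho)^{-m}$ plans, up to polynomial factors.
3. Under coefficient uncertainty, we show that the largest possible gain in packing problems is $\frac12\ln^2K+O(\ln K\ln\ln K)$.

### 1.4 Outline

Section 2 states the model. Section 3 treats uncertain right hand sides, and Section 4 treats uncertain coefficients. Section 5 concludes. The appendices contain the remaining proofs.

## 2 Robust modeling with finitely many plans

We write $[m]=\{1,\dots,m\}$, $H_k=\sum_{l=1}^k1/l$ with $H_0=0$, and
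$$B_\Gamma=\{u\in[0,1]^m\mid \mathbf 1^Tu\le\Gamma\},\qquad \Delta_m=B_1 .$$
Vectors $v^1,\dots,v^K$ *cover* a set if every $u$ in the set satisfies $u\le v^j$ for some $j$.

Let the coupled set $\overline U\subset\mathbb R^m_+$ be compact and convex. Let $Q$ be a convex cone that collects the certain constraints, such as signs and flow balances. The problem with $K$ plans is
$$
\begin{array}{rll}
z_K=&\inf & c^Tx+\max_{j\in[K]}d^Ty^j\\
&\text{subject to}&(x,y^j)\in Q,\quad\forall j\in[K],\\
&&\forall u\in\overline U\ \ \exists j\in[K]:\ Ax+Gy^j\ge u .
\end{array}\tag{1}
$$
The static coupled objective is $z_{\rm cp}=z_1$. Allowing a separate $y(u)$ for every scenario gives the adaptive objective $z_{\rm acp}$. Thus $z_{\rm acp}\le z_K\le z_{\rm cp}$. We assume $z_{\rm acp}>0$ and $z_{\rm cp}<\infty$. The entries of $A,G,c,d$ may have any signs.

Let $S=\overline U^\downarrow=\{v\ge0\mid v\le u\text{ for some }u\in\overline U\}$ be the down-hull. Covering $\overline U$ is the same as covering $S$. We move rows whose right hand side is always zero into $Q$, and rescale the others so that $\max_{u\in\overline U}u_i=1$. Writing $\Pi$ for the product of the projections onto the individual constraints, convexity gives
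$$\Delta_m\subseteq S\subseteq\Pi(S)=[0,1]^m.\tag{2}$$

## 3 Theoretical improvement under right hand side uncertainty

We first limit what $K$ plans can gain over the static solution. We then determine what they can guarantee against the adaptive solution.

### 3.1 Improvement over static problems

The main step is to show that any cover contains a mixture that is large in every coordinate.

**Lemma 3.1.** *Let $\varepsilon>0$ and $0=g_0\le g_1\le\dots\le g_K\le\Gamma$ satisfy*
$$\sum_{l=0}^{k-1}\min\{1,g_k-g_l\}\ge k\varepsilon,\qquad\forall k\in[K].\tag{3}$$
*If $v^1,\dots,v^K\in\mathbb R^m$ cover $B_\Gamma$, then some convex combination of them is at least $\varepsilon\mathbf 1$.*

*Proof.* Otherwise, the minimax theorem gives a probability vector $\lambda$ with $\lambda^Tv^j<\varepsilon$ for all $j$. We show by induction on $k$ that for every $J\subseteq[K]$ of size $k$ there is $u\in[0,1]^m$ with $\mathbf 1^Tu\le g_k$ and $u\not\le v^j$ for all $j\in J$. The case $J=[K]$ contradicts the covering assumption.

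For $k=0$, take $u=0$. For $k\ge1$, averaging with $\lambda$ gives a coordinate $i$ with $\sum_{j\in J}v_i^j<k\varepsilon$. Sort these entries as $a_1\le\dots\le a_k$. By (3), some $l\in[k]$ satisfies
$$a_l<h:=\min\{1,g_k-g_{k-l}\}.$$
Remove from $J$ the indices of the $l$ smallest entries, and let $u'$ be the point given by induction for the others. Let $u$ be the coordinatewise maximum of $u'$ and $he_i$. No $v^j$ with $j\in J$ dominates $u$, and $\mathbf 1^Tu\le g_{k-l}+h\le g_k$. ∎

**Theorem 3.1.** *For every problem (1),*
$$\frac{z_K}{z_{\rm cp}}\ge\frac1{H_K}.$$
*If $K\ge2$ and $B_\Gamma\subseteq S$ for some $\Gamma>1$, then also*
$$\frac{z_K}{z_{\rm cp}}\ge\frac{1-e^{-t}}t\ge1-\frac t2,\qquad t=\frac{\ln K}{\Gamma-1}.$$

*Proof.* Take a feasible solution of (1) and put $v^j=Ax+Gy^j$. Suppose Lemma 3.1 gives weights $\pi_j$ with $\sum_j\pi_jv^j\ge\varepsilon\mathbf 1$. Then $(x,\sum_j\pi_jy^j)/\varepsilon$ is a feasible static solution, and its cost is at most $1/\varepsilon$ times that of the given solution. Hence $z_K\ge\varepsilon z_{\rm cp}$.

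For the first bound, use (2) and take $\Gamma=1$, $g_k=H_k/H_K$ and $\varepsilon=1/H_K$. Condition (3) follows from the identity $\sum_{l=0}^{k-1}(H_k-H_l)=k$.

For the second, take $g_k=1+(\ln k)/t$ for $k\ge1$, so that $g_K=\Gamma$. The function $\phi(r)=\min\{1,t^{-1}\ln(1/r)\}$, with $\phi(0)=1$, is nonincreasing on $[0,1]$. The left side of (3) equals
$$\sum_{l=0}^{k-1}\phi(l/k)\ge k\int_0^1\phi(r)\,dr=k\,\frac{1-e^{-t}}t .\qquad∎$$

**Corollary 3.1.1.** *Both bounds are asymptotically tight for the pooling problem, which minimizes $\mathbf 1^Ty$ subject to $y\ge u$.*

*(i) If $\overline U=\Delta_m$ and $m=\lceil\ln^2K\rceil$, then $z_{\rm cp}/z_K\ge\ln K-3\ln\ln K$ for all large $K$.*

*(ii) Fix $t>0$. If $\overline U=B_\Gamma$, $m=\Gamma^2$ and $K=\lceil e^{t\Gamma}\rceil$, then $z_K/z_{\rm cp}\to(1-e^{-t})/t$ as the integer $\Gamma$ tends to infinity.*

The proof is in Appendix A.

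**Example 3.1.** The lot sizing experiment of Bertsimas et al. (2023) has equal storage costs and, after scaling, the coupled set $B_{\sqrt m}$. Dropping the storage capacities can only lower $z_K$. It leaves the static objective unchanged, as one sees by summing the demand constraints. Theorem 3.1 therefore shows that $K$ plans save at most a fraction $\ln K/(2\sqrt m-2)$ of the static cost.

For $m=100$, ten plans save less than 13%, whereas their bound for full adaptivity allows 90%. Any fixed percentage requires $e^{\Omega(\sqrt m)}$ plans.

**A remark on convexity.** Theorem 3.1 needs the set to be convex. In the pooling problem with $\overline U=\{e_1,\dots,e_m\}$ and $K$ dividing $m$, $K$ plans gain a factor $K$. Passing to the convex hull changes neither $z_{\rm cp}$ nor $z_{\rm acp}$, yet it reduces this gain to at most $H_K$.

### 3.2 Comparison with adaptive problems

**Definition 3.1.** The *shrinkage factor of order $K$* is
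$$\rho_K(\overline U)=\max\{\rho\ge0\mid \text{some }v^1,\dots,v^K\in S\text{ cover }\rho S\}.$$
We write $\rho^\star(m,K)$ for its infimum over all compact convex $\overline U\subset\mathbb R^m_+$ normalized as in (2).

The maximum exists by compactness. The definition asks for a union of $K$ constraint-wise sets that lies between $\rho S$ and $S$. In particular, $\rho_1=\rho_{\rm adapt}$, and $\rho_K\ge1/m$ by (2).

**Theorem 3.2.** *For every problem (1), $z_{\rm acp}/z_K\ge\rho_K(\overline U)$. For each fixed $\overline U$ and $K$, the infimum of this ratio over the problem data equals $\rho_K(\overline U)$.*

*Proof.* Let $v^1,\dots,v^K\in S$ cover $\rho S$. By increasing them, we may assume they lie in $\overline U$. If $(x,y(\cdot))$ is an adaptive solution, then $x/\rho$ and the plans $y(v^j)/\rho$ are feasible for (1). This proves the inequality.

For the converse, round every point of $S$ up to multiples of $\delta/m$. By (2), the resulting finite set lies in $(1+\delta)S$. Use its points as the columns of $G$, with $d=\mathbf 1$, $y\ge0$ and no first stage. Then $z_{\rm acp}\le1$. If $K$ plans have cost $z$, the vectors $Gy^j$ lie in $(1+\delta)zS$ and cover $S$. Hence $z_{\rm acp}/z_K\le1/z_K\le(1+\delta)\rho_K$. ∎

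To construct covers of an arbitrary set, we use a standard fact.

**Lemma 3.2.** *For every $W\subseteq[m]$ there is $a^W\in S$, positive on $W$, such that $\sum_{i\in W}u_i/a^W_i\le|W|$ for all $u\in S$.*

*Proof.* Maximize $\sum_{i\in W}\ln a_i$ over $S$. At a maximizer $a$, the derivative in the direction $u-a$ is nonpositive. ∎

**Theorem 3.3.** *For all $m$ and $K$,*
$$\min\Big\{\frac14,\frac{H_K}{40m}\Big\}\le\rho^\star(m,K)\le\frac{H_K}m .$$

*Proof.* The pooling problem on $\Delta_m$ has $z_{\rm acp}=1$ and $z_{\rm cp}=m$. Theorems 3.1 and 3.2 give $\rho_K(\Delta_m)\le H_K/m$.

For the lower bound, let $M$ be the power of two with $m\le M<2m$, and let $k\le M/2$ be a power of two. We claim that at most $100^k$ points of $(2M/k)S$ cover $S$.

Treat the indices in $[M]\setminus[m]$ as placeholders that count toward cardinalities but carry no coordinate. Lemma 3.2 remains valid for $W\subseteq[M]$. Put
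$$k_l=k/2^l,\qquad\alpha_l=M/(2^lk),$$
and let $L\ge0$ be the first index with $k_L=1$ or $\alpha_L=2$. Given $u\in S$, we construct sets $[M]=W_0\supseteq\dots\supseteq W_L$ with $|W_l|=\alpha_lk_l$.

For $l<L$, Lemma 3.2 shows that at most $k_l$ indices $i\in W_l$ have $u_i>\alpha_la_i^{W_l}$. Cut $W_l$ into $4k_l$ consecutive blocks of size $\alpha_l/4$, which is an integer. Let $W_{l+1}$ be a union of $k_l$ blocks containing all these indices. Given $W_l$, the number of possible choices is at most $\binom{4k_l}{k_l}\le(256/27)^{k_l}\le10^{k_l}$.

At level $L$, write $a=a^{W_L}$ and define a vector $f$ as follows.

- If $k_L=1$, put $f=\alpha_La$. Here $\alpha_L=|W_L|$.
- Otherwise $\alpha_L=2$. Put $f_i=(\lfloor u_i/a_i\rfloor+1)a_i$ on $W_L$ and $f_i=0$ elsewhere, so that $f\le u+a$. There are at most $2k_L$ integer parts, and they sum to at most $2k_L$. Hence $f$ has at most $\binom{4k_L}{2k_L}\le16^{k_L}$ possible values.

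In both cases $f\in\alpha_LS$ and $f\ge u$ on $W_L$. Every index outside $W_L$ lies in some $W_l\setminus W_{l+1}$, where $u_i\le\alpha_la_i^{W_l}$. Thus
$$v=f+\sum_{l<L}\alpha_la^{W_l}$$
dominates $u$. It lies in $(2M/k)S$ because $\sum_{l\le L}\alpha_l\le2M/k$. Since $\sum_{l<L}k_l=2k-2k_L$, the number of possible $v$ is at most $10^{2k-2k_L}16^{k_L}\le100^k$. This proves the claim.

Since $\rho_K\ge1/m$, we may assume $m\ge2$ and $H_K>40$. Choose the largest power of two $k\le\min\{M/2,\ln K/\ln100\}$. If $k=M/2$, the claim gives $\rho_K\ge1/4$. Otherwise,
$$\rho_K\ge\frac k{2M}\ge\frac{\ln K}{8m\ln100}\ge\frac{H_K-1}{37m}\ge\frac{H_K}{40m}.\qquad∎$$

We now determine the leading constant. Let $N(m,\rho)$ be the least $K$ with $\rho^\star(m,K)\ge\rho$.

**Theorem 3.4.** *Let $1/m\le\rho<1$ and $s=m\rho$. Then*
$$\frac{(1-\rho)^{-(m-1)}}{7\sqrt s}\le N(m,\rho)\le6s^2\ln(m+1)\,(1-\rho)^{-(m+1)} .$$
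*The lower bound already holds for $\overline U=\Delta_m$.*

*Proof.* We first prove the upper bound. Put $a=a^{[m]}$ and
$$\varepsilon=\frac{1-\rho}{s+1},\qquad\sigma=\frac\rho{1-\varepsilon}=\frac{s+1}{m+1}.$$
Then $1-\sigma=(1-\rho)m/(m+1)$, so $(1-\sigma)^m\ge(1-\rho)^m/e$.

For $u\in\rho S$, define $f_i=\varepsilon a_i\lfloor u_i/(\varepsilon a_i)\rfloor$. Then $f\in\rho S$ and $u\le f+\varepsilon a$. By Lemma 3.2, the integer parts sum to at most $n=\lfloor s/\varepsilon\rfloor\le2s^2/(1-\rho)$. Hence at most $(m+1)^n$ vectors $f$ occur.

Draw $w$ uniformly from $S$ and put $v=\varepsilon a+(1-\varepsilon)w\in S$. Since $f/(1-\varepsilon)\in\sigma S$, the set $f/(1-\varepsilon)+(1-\sigma)S$ lies in $S$. The point $w$ falls in this set with probability $(1-\sigma)^m$, and in that case $v\ge f+\varepsilon a$.

By a union bound, $K$ independent draws fail to cover $\rho S$ with probability at most
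$$(m+1)^n\exp\big(-K(1-\rho)^m/e\big).$$
This is less than one if $K>2eX$, where $X=s^2\ln(m+1)(1-\rho)^{-(m+1)}$. As $X\ge e$, there is such an integer $K\le6X$.

For the lower bound, fix an integer $n\ge0$. For $\beta\in\mathbb Z^m_+$ with $\sum_i\beta_i=n$, let $\mu_\beta$ be the following product measure on $\mathbb R^m_+$. Its $i$th factor is the unit mass at zero if $\beta_i=0$, and has density $r^{\beta_i-1}/(\beta_i-1)!$ otherwise. Direct integration and Dirichlet's integral give
$$\mu_\beta([0,v])=\prod_i\frac{v_i^{\beta_i}}{\beta_i!},\qquad\mu_\beta(\rho\Delta_m)=\frac{\rho^n}{n!}.$$
Put $\mu=n!\sum_\beta\mu_\beta$. By the multinomial theorem, $\mu([0,v])=(\mathbf 1^Tv)^n\le1$ for $v\in\Delta_m$. A cover of $\rho\Delta_m$ by $K$ points of $\Delta_m$ therefore satisfies
$$K\ge\mu(\rho\Delta_m)=\binom{m+n-1}n\rho^n,\qquad\forall n\ge0.\tag{4}$$

The numbers $\binom{m+n-1}n\rho^n(1-\rho)^m$ form a negative binomial distribution with standard deviation $\tau=\sqrt s/(1-\rho)\ge1$. By Chebyshev's inequality, a set of at most $4\tau+1\le5\tau$ integers carries mass at least $3/4$. One of them has mass at least $1/(7\tau)$. Using it in (4) gives the lower bound. ∎

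**Corollary 3.4.1.** *If $m\to\infty$ and $\ln K/\ln\ln m\to\infty$, then*
$$\rho^\star(m,K)=(1+o(1))\big(1-K^{-1/m}\big).$$

*Proof.* Let $r(t)=1-e^{-t/m}$, so that $mr(t)\le t$. Fix $\delta\in(0,1)$ and put $t_\pm=(1\pm\delta)\ln K$. Eventually $r(t_\pm)\ge1/m$, and Theorem 3.4 gives
$$\ln N(m,r(t_-))\le(1+1/m)t_-+\ln\big(6t_-^2\ln(m+1)\big)<\ln K,$$
$$\ln N(m,r(t_+))\ge(1-1/m)t_+-\ln\big(7\sqrt{t_+}\big)>\ln K.$$
Thus $r(t_-)\le\rho^\star(m,K)\le r(t_+)$. Since $r$ is concave and $r(0)=0$, these bounds lie between $(1-\delta)r(\ln K)$ and $(1+\delta)r(\ln K)$. ∎

In particular, for fixed $\kappa>0$, the worst case value of $z_K/z_{\rm acp}$ with $K=\lceil m^\kappa\rceil$ plans is $(1+o(1))\,m/(\kappa\ln m)$.

**Obtaining the plans.** The cover in Theorem 3.4 needs one concave maximization and uniform samples from $S$. It does not depend on $A,G,c,d$ or $Q$. Given the cover, we minimize the objective of (1) subject to $(x,y^j)\in Q$ and $Ax+Gy^j\ge v^j/\rho$. This is a linear program when $Q$ is polyhedral.

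**Example 3.2.** Let $\overline U=\{u\ge0\mid\|u\|_q\le1\}$ with $1\le q<\infty$. Taking coordinatewise $q$th powers maps its covers bijectively to covers of the simplex. Hence
$$\rho_K(\overline U)=\rho_K(\Delta_m)^{1/q}=\Theta\big(\min\{1,H_K/m\}^{1/q}\big).$$
This extends the value $\rho_{\rm adapt}=m^{-1/q}$ found by Bertsimas et al. (2023).

**Comparison with other bounds.** Rogers and Zong (1997) cover a convex body $P\subset\mathbb R^m$ by $O(m\ln m)\operatorname{vol}(P-R)/\operatorname{vol}(R)$ translates of a convex body $R$. Taking $P=\rho S$ and $R=-(1-\rho)S$ gives $N(m,\rho)=O(m\ln m)(1-\rho)^{-m}$. The upper exponential rate at fixed $\rho$ is therefore a consequence of their theorem. Their bound gives nothing for fewer than $m$ plans. Theorem 3.4 gives the sharp constant far below that threshold, and Theorem 3.3 gives the correct order for every $K$.

## 4 Theoretical improvement under constraint coefficient uncertainty

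We now let each scenario $u=(u_1,\dots,u_m)$ consist of coefficient rows $u_i\in\mathbb R^p$. The set $\overline U$ is again compact and convex. The right hand sides are positive and scaled to one:
$$
\begin{array}{rll}
z_K=&\sup & c^Tx+\min_{j\in[K]}d^Ty^j\\
&\text{subject to}&w^j=(x,y^j)\in Q,\quad\forall j\in[K],\\
&&\forall u\in\overline U\ \ \exists j\in[K]:\ u_i^Tw^j\le1,\ \ \forall i\in[m].
\end{array}\tag{5}
$$
We assume that $z_{\rm cp}=z_1$ is positive and finite. The proofs for this section are in Appendix B.

**Assumption 4.1.** Either (a) $\overline U\subset\mathbb R_+^{mp}$ and $Q\subseteq\mathbb R^p_+$, or (b) $\overline U$ is closed under replacing any row by zero.

Case (a) is the packing setting. Case (b) includes intersections of boxes and $\ell_q$ balls centered at the origin.

**Theorem 4.1.** *Under Assumption 4.1, every problem (5) satisfies*
$$\frac{z_K}{z_{\rm cp}}\le D_K:=\sum_{k=1}^K\frac{H_k}k\le\frac{H_K^2}2+\frac{\pi^2}{12}.$$

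To show tightness, consider the diagonal problem
$$\text{maximize }\ \frac1m\mathbf 1^Ty\quad\text{subject to }\ y\ge0,\quad\theta_iy_i\le1\ \ \forall i\in[m],\tag{6}$$
with uncertain $\theta\in\Delta_m$. It has $z_{\rm cp}=1$ and $z_{\rm acp}=m$.

**Theorem 4.2.** *For every sufficiently large integer $L$ and every $m\ge L^4e^L$, problem (6) has a solution with $O(L^4e^L\ln m)$ plans and value at least $L(L-1)/2$. Consequently, the supremum of $z_K/z_{\rm cp}$ over problems satisfying Assumption 4.1 is*
$$\tfrac12\ln^2K+O(\ln K\ln\ln K).$$

**Example 4.1.** Fix $\kappa>0$ and take $K=\lceil m^\kappa\rceil$ in (6). Apply Theorem 4.1, and apply Theorem 4.2 with $L=\lfloor\frac12\min\{\kappa,1\}\ln m\rfloor$. Together they give
$$z_{\rm acp}/z_K=\Theta(m/\ln^2m).$$
This strengthens the $m^{1-\varepsilon}$ separation of El Housni and Goyal (2018).

**A remark on the assumption.** Assumption 4.1 cannot simply be dropped. Maximize $y_1+y_2$ over $y\ge0$ subject to $\theta y_1\le1$ and $-\theta y_2\le1$, with $\theta\in[-1,1]$. The static value is $2$, but the plans $(R,0)$ and $(0,R)$ serve all scenarios for every $R>0$.

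**Comparison with right hand side uncertainty.** A plan in (1) must supply every constraint. A plan in (6) can concentrate on a few lightly loaded constraints and ignore the others. It has about $\ln K$ scales of concentration to choose from, and a scenario must spend part of its budget to block each one. This accounts for the second logarithm.

## 5 Conclusions

The benefit that convex coupling adds to a static solution can be of order $m$, but finitely many constraint-wise models collect it slowly. With $K$ plans, the largest possible gain is asymptotic to $\ln K$ for right hand sides and to $\frac12\ln^2K$ for packing coefficients. For right hand sides, the guaranteed ratio to the adaptive objective is governed by $1-K^{-1/m}$, and the simplex is asymptotically the hardest coupling.

Two questions remain. When $K$ is at most a fixed power of $\ln m$, we have determined $\rho^\star(m,K)$ only up to a constant factor. Under coefficient uncertainty, we have determined the largest gain over static solutions, but not the worst case loss against adaptive ones.

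## References

- A. Ben-Tal, O. El Housni and V. Goyal (2020). A tractable approach for designing piecewise affine policies in two-stage adjustable robust optimization. *Mathematical Programming* 182.
- D. Bertsimas and C. Caramanis (2010). Finite adaptability in multistage linear optimization. *IEEE Transactions on Automatic Control* 55.
- D. Bertsimas, V. Goyal and B. Y. Lu (2015). A tight characterization of the performance of static solutions in two-stage adjustable robust linear optimization. *Mathematical Programming* 150.
- D. Bertsimas, L. Na, B. Stellato and I. Wang (2023). The benefit of uncertainty coupling in robust and adaptive robust optimization. arXiv:2302.10369.
- V. Chvátal (1979). A greedy heuristic for the set-covering problem. *Mathematics of Operations Research* 4.
- I. Csiszár, J. Körner, L. Lovász, K. Marton and G. Simonyi (1990). Entropy splitting for antiblocking corners and perfect graphs. *Combinatorica* 10.
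- O. El Housni and V. Goyal (2018). Piecewise static policies for two-stage adjustable robust linear optimization. *Mathematical Programming* 169.
- J. Januszewski and M. Lassak (2001). Covering a convex body by its negative homothetic copies. *Pacific Journal of Mathematics* 197.
- S. Kedad-Sidhoum, A. Medvedev and F. Meunier (2023). Finite adaptability in two-stage robust optimization: asymptotic optimality and tractability. arXiv:2305.05399.
- J. Kurtz (2024). Bounding the optimal number of policies for robust K-adaptability. arXiv:2409.12630.
- J. Park and H. T. Pham (2024). A proof of the Kahn–Kalai conjecture. *Journal of the American Mathematical Society* 37.
- Z. Rezaei, N. Wei and E. Han (2026). Scalable finite adaptability via polyhedral partition and learning. arXiv:2606.06927.
- C. A. Rogers and C. Zong (1997). Covering convex bodies by translates of convex bodies. *Mathematika* 44.

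# Appendices

## A Proof of Corollary 3.1.1

In both parts $z_{\rm cp}=m$.

(i) Put $s=\ln K-3\ln\ln K$ and $\rho=s/m$. Since $s^2\le m$, we have $(1-\rho)^{-(m+1)}=O(e^s)$. Theorem 3.4 gives
$$N(m,\rho)=O(K\ln\ln K/\ln K),$$
which is at most $K$ for large $K$. As $z_{\rm acp}=1$, Theorem 3.2 yields $z_K\le m/s$.

(ii) Theorem 3.1 gives the lower limit. For the upper limit, fix $t'\in(0,t)$ and $\delta>0$. Draw all entries $y_i^j$ independently, each as the minimum of $1$ and an exponential variable of rate $t'$. Each entry has mean $\nu=(1-e^{-t'})/t'$. By Hoeffding's inequality, some plan costs more than $m(\nu+\delta)$ with probability at most $Ke^{-2\delta^2m}$, which tends to zero.

Round the points of $B_\Gamma$ up to multiples of $1/m$. This gives at most $(m+1)^m$ points of $[0,1]^m$, each with coordinate sum at most $\Gamma+1$. A random plan dominates any given one with probability at least $e^{-t'(\Gamma+1)}$. The plans therefore fail to cover $B_\Gamma$ with probability at most
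$$(m+1)^m\exp\big(-Ke^{-t'(\Gamma+1)}\big),$$
which also tends to zero. Thus $\limsup z_K/m\le\nu+\delta$. Let $t'\uparrow t$ and $\delta\downarrow0$. ∎

## B Proof of results in Section 4

*Proof of Theorem 4.1.* In case (a), replacing $\overline U$ by its down-hull does not change the feasible solutions. We may therefore assume (b). By convexity,
$$(\theta_1\bar u_1,\dots,\theta_m\bar u_m)\in\overline U,\qquad\forall\bar u\in\Pi(\overline U),\ \forall\theta\in\Delta_m.\tag{7}$$

Let $w^1,\dots,w^K$ be feasible for (5). It suffices to find a convex combination $\bar w$ of them with $u_i^T\bar w\le D_K$ for all $u\in\overline U$ and all $i$. Then $\bar w/D_K$ is a feasible static solution whose value is at least $1/D_K$ times that of the plans.

Suppose no such combination exists. Apply the minimax theorem to the convex hull of the plans and the convex hull of the union of the $m$ projections of $\overline U$. It gives a probability vector $\lambda$ and a point $\bar u\in\Pi(\overline U)$ such that the loads $\ell^j_i=\bar u_i^Tw^j$ satisfy
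$$\sum_i\lambda_i\ell_i^j>D_K,\qquad\forall j\in[K].$$

Put $D_0=0$. We show by induction on $k$ that for every $J\subseteq[K]$ of size $k$ there is $\theta\ge0$ with
$$\mathbf 1^T\theta\le D_k/D_K\qquad\text{and}\qquad\max_i\theta_i\ell_i^j>1,\quad\forall j\in J.$$
For $J=[K]$, (7) then gives a scenario that violates every plan, a contradiction.

For $k=0$, take $\theta=0$. For $k\ge1$, choose $i$ with $\sum_{j\in J}\ell_i^j>kD_K$, and sort these loads as $a_1\ge\dots\ge a_k$. Since $\sum_{l=1}^k1/(lH_k)=1$, some $l\in[k]$ satisfies $a_l>kD_K/(lH_k)$. Put $h=lH_k/(kD_K)$. Any $\theta_i\ge h$ violates the $l$ plans with the largest loads.

The sequence $H_r/r$ is nonincreasing, so $h\le(D_k-D_{k-l})/D_K$. Add $he_i$ to the vector given by induction for the other $k-l$ plans. Existing violations persist, because they occur at positive loads. This completes the induction.

Finally, $2D_K=H_K^2+\sum_{k\le K}k^{-2}$, which gives the stated estimate. ∎

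*Proof of Theorem 4.2.* Let $D=L(L-1)/2$. For $r=0,\dots,L^2$, put
$$\beta_r=L^3e^{r/L},\qquad n_r=\frac{\beta_r(L-r/L)}D,\qquad E_r(\theta)=\{i\mid\theta_i>1/\beta_r\}.$$

We first show that every $\theta\in\Delta_m$ has a scale $r<L^2$ with $|E_r(\theta)|\le n_r$. Otherwise, telescoping in each coordinate gives
$$
1\ge\sum_i\theta_i\ge\sum_{r<L^2}|E_r(\theta)|\Big(\frac1{\beta_r}-\frac1{\beta_{r+1}}\Big)
>\frac{1-e^{-1/L}}D\sum_{r<L^2}\Big(L-\frac rL\Big)\ge\frac{L^3}{2(L+1)D}>1,
$$
a contradiction.

At scale $r$, we use plans $y=\beta_r\mathbf 1_T$, where $T\subseteq[m]$ has size $\tau_r=\lceil Dm/\beta_r\rceil$. Such a plan has value at least $D$. It is feasible for $\theta$ whenever $T$ avoids $E_r(\theta)$. It remains to choose the sets $T$ so that every set of at most $n_r$ indices is avoided by one of them.

For $L\ge3$ we have $n_r\le\beta_r\le m/L$ and $D/\beta_r\le1/(2L)$. Therefore, uniformly in $r$ and $m$,
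$$q_r:=\frac{\tau_r}{m-n_r}\le\big(1+O(1/L)\big)\frac D{\beta_r}=O(1/L).$$
A uniformly random $T$ of size $\tau_r$ avoids a fixed set of at most $n_r$ indices with probability at least
$$(1-q_r)^{n_r}\ge\exp\Big(-\big(1+O(1/L)\big)\frac{Dn_r}{\beta_r}\Big)=\Omega\big(e^{-L+r/L}\big).$$

There are at most $(m+1)^{n_r}$ sets to avoid, and $n_r=O(L^2e^{r/L})$. By a union bound,
$$O\big(e^{L-r/L}n_r\ln m\big)=O(L^2e^L\ln m)$$
sets $T$ suffice at scale $r$. Summing over the $L^2$ scales proves the first assertion.

Given a large $K$, take $L=\lfloor\ln K-6\ln\ln K\rfloor$ and $m=\lceil L^4e^L\rceil$. The number of plans is $O(K/\ln K)$, which is at most $K$. Their value is at least $\frac12\ln^2K-O(\ln K\ln\ln K)$, while $z_{\rm cp}=1$. Theorem 4.1 supplies the matching upper bound. ∎
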